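# When Is On-Sensor Information Selection Optimal? Wasted Bandwidth and the Approximability of Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor too weak to run the classifier of its edge server usually saves bandwidth by selection: it runs a cheaper classifier and withholds what that classifier rejects. We determine how much this can lose against arbitrary one-way block coding. In our model, observations are i.i.d. and consist of a labeled descriptor and an independent incompressible payload, the sensor is a polynomial-size circuit, and the edge is computationally unbounded. Fix a constant $K\ge1$. We prove that selection always wastes at most $K$ times the bandwidth wasted by a code of the same rate, up to $O(1)$ bits per observation, if and only if polynomial-size circuits can approximate the output entropy of a circuit within a factor $K$ plus one bit. In particular, selection is always optimal if and only if $\mathrm{SZK}\subseteq\mathrm{P/poly}$. We also prove a zero–one law. Either selection comes arbitrarily close to optimal on every source, or there are sources on which a code delivers almost all positives at an arbitrarily small rate while selection is no better than random sampling. Against linear encoders of nearly incompressible data and analog ReLU encoders with exact recovery, selection is optimal without any complexity assumption.**

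***Index Terms*—Edge computing, information selection, source coding, entropy approximation, statistical zero knowledge.**

## I. Introduction

In many monitoring systems, the sensor sees all the data, while only the edge server can tell which observations matter. The link between them is too narrow for the whole stream, and the sensor is too weak for the server's classifier.

The usual remedy is *selection*. The sensor computes a cheap score and transmits the observations whose score passes a threshold. Burago and Levorato [1] showed how the edge can adapt such a rule under a bandwidth constraint, and related cascades are used in video analytics [2]. These works optimize within the architecture and leave open whether the architecture itself loses anything. Rate–distortion theory does not settle this question. It covers an encoder that knows the importance of each sample and one that does not [3]. Here the importance may be determined by the encoder's input and yet be too expensive to compute. Transmitter complexity has recently been identified as a main obstacle in task-oriented coding [4].

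Must a sensor recognize an observation in order to favor it? We answer this question for polynomial-size sensors, one-way transmission, and incompressible payloads that are independent of the labels. The worst-case factor by which selection wastes more bandwidth than coding equals the factor within which entropy can be efficiently approximated (Theorem 6). Whenever a factor is attainable, a threshold on a single score attains it, as in [1], although the score need not be linear. Moreover, any constant loss can be amplified, on another source, into a complete failure of selection (Theorem 8). We also give unconditional guarantees against three classes of encoders (Section IV-C).

The closest earlier work is in cryptography. Private stream search [5], lossy functions [6], and somewhere statistically binding hashing [7] show, under specific assumptions, that a device can preserve data without knowing which data it preserves. In the other direction, Liu and Vaikuntanathan [8] break private information retrieval by estimating entropies, and Drucker [9] connects instance compression to the class SZK of problems with statistical zero-knowledge proofs. Our extraction of a filter for $K=1$ is close in spirit to [8]. Multiplicative approximation of entropy was studied for polynomial maps in [10]. To our knowledge, the equivalence with its exact constant and the zero–one law are new.

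## II. Selection and Coding Problem

A *source* specifies, for each length $k$, a distribution of a descriptor $x\in\{0,1\}^k$ and a label $y\in\{0,1\}$. Observations with $y=1$ are *positives*, and $p\triangleq\Pr[y=1]$. Each observation also has a payload $w$, uniform on $\{0,1\}^b$ and independent of $(x,y)$. Observations are i.i.d., and the edge wants the payloads of the positives. Since payloads are incompressible, no saving can come from ordinary compression.

*Efficient* means computable by circuits of size polynomial in $k$. The circuits may depend on the source arbitrarily, so they include whatever the edge has learned and installed beforehand. Logarithms are binary.

A *filter* transmits an observation with probability $g(x)$. It is efficient if it is a mixture of deterministic rules with a common polynomial size bound. Its *rate* is $\mathbb E[g(x)]$ and its *yield* is $\mathbb E[y\,g(x)]$.

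A *code* acts on blocks of $n$ observations. Its encoder maps the descriptors $\mathbf x$, the payloads $\mathbf w$, and shared random bits $r$ to a binary message $M$. For fixed $(\mathbf x,r)$, the possible messages form a prefix-free set. The code is efficient if $n$, $b$, and the size of the encoder are polynomial in $k$. The decoder is any function of $(M,\mathbf x,\mathbf y,r)$ and returns guesses $\hat w_i$. The rate and yield of the code are

$$R\triangleq\frac{\mathbb E|M|}{nb},\qquad Y\triangleq\frac1n\sum_{i=1}^n\Pr[y_i=1,\ \hat w_i=w_i].\tag{1}$$

There is no feedback within a block. The decoder receives the descriptors for free, but in our constructions the extra rate $k/b$ needed to send them would change no conclusion.

For both filters and codes, the *recall* is the yield divided by $p$, and the *waste* is the rate minus the yield. The waste of a filter is the probability that an observation is negative and transmitted.

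Finally, read a string $x\in\{0,1\}^k$ as the description of a Boolean circuit $C_x$, padded to $k$ inputs and $k$ outputs. Let $H(C_x)$ be the Shannon entropy of its output on a uniform input. We call entropy *$K$-approximable* if some efficient function $\widetilde H$ satisfies

$$H(C_x)\le\widetilde H(x)\le K\,H(C_x)+1\quad\text{for all }x.\tag{2}$$

## III. Challenges in Comparing Selection with Coding

As an illustration, let the descriptor be a square matrix $X$ over $\mathbb F_2$, invertible for positives and of low rank for negatives. The product $Xw$ determines $w$ in the first case and has little entropy in the second. A short random hash of many such products therefore delivers the positives, although the sensor never computes a rank.

This example does not beat selection, because rank is easy to compute. To obtain a general statement, we must replace rank by entropy, make the labels unpredictable, and show that a code has no other way to gain.

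### A. Gating a Payload by a Descriptor

We repeatedly use random binning [11]. Suppose a string belongs to a known set of size at most $2^\ell$. Then its image under an independent uniformly random $\mathbb F_2$-linear map with at least $\ell+k$ output bits identifies it, except with probability $2^{-k}$.

The following *gate* is an average-case form of a lossy function [6].

**Lemma 1.** *Let $k$ be large, $0\le B<A$, $\frac12\le A\le k$, $\beta\triangleq B/A$, and $\ell\ge k^4$. There is a random map $\Phi_x:\{0,1\}^\ell\to\{0,1\}^{\ell+k}$, computable from $x$, its argument, and shared random bits in size polynomial in $\ell$, such that for every fixed $u$:*

1) *if $H(C_x)\ge A$, then $u$ is the only preimage of $\Phi_x(u)$, except with probability $3\cdot2^{-k}$;*
2) *if $H(C_x)\le B$, then $\Phi_x(u)\in\mathcal T$ except with probability $2^{-k}$, where $\mathcal T$ depends only on $x$ and the random bits, and $\log|\mathcal T|\le\beta\ell+k^2\sqrt\ell$.*

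*Proof.* Let $N$ be the least integer with $NA-k^{3/2}\sqrt N\ge\ell+k$. Then $N\le4\ell$, and minimality gives

$$NA\le\ell+2k+2k^{3/2}\sqrt\ell.\tag{3}$$

Let $C_x^N$ consist of $N$ copies of $C_x$ on separate inputs. Put

$$\Phi_x(u)\triangleq L\,C_x^N(Gu+v),$$

where $G$ and $L$ are uniformly random matrices over $\mathbb F_2$ and $v$ is a uniformly random vector.

Write $P$ for the output distribution of $C_x^N$. The string $c\triangleq C_x^N(Gu+v)$ has law $P$, so $-\log P(c)$ is a sum of $N$ independent terms in $[0,k]$ with mean $H(C_x)$. By Hoeffding's inequality, it deviates from $NH(C_x)$ by more than $k^{3/2}\sqrt N$ in a given direction with probability at most $2^{-k}$.

In case 1, we may therefore assume $P(c)\le2^{-\ell-k}$. For $u'\ne u$, the vector $Gu'+v$ is uniform and independent of $Gu+v$. Hence some $u'\neq u$ produces the same $c$ with probability at most $2^{-k}$. Binning by $L$ adds another $2^{-k}$.

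In case 2, take for $\mathcal T$ the image under $L$ of $\{c:-\log P(c)\le NB+k^{3/2}\sqrt N\}$. The size bound follows from (3). □

### B. Making the Labels Unpredictable

The failure of (2) is a worst-case statement. We convert it into a distributional one by the minimax argument familiar from hard-core lemmas [12].

**Lemma 2.** *Suppose entropy is not $K$-approximable. Then there is an infinite set $\mathcal I$ of lengths, and for each $k\in\mathcal I$ there are*

1) *numbers $B\ge0$ and $A=KB+\frac12\le k$;*
2) *distributions $P_{\rm hi}$ on $\{x:H(C_x)\ge A\}$ and $P_{\rm lo}$ on $\{x:H(C_x)\le B\}$;*

*such that every efficient filter satisfies, along $\mathcal I$,*

$$\big|\mathbb E_{P_{\rm hi}}[g]-\mathbb E_{P_{\rm lo}}[g]\big|=k^{-\omega(1)}.\tag{4}$$

*Proof.* For each multiple $B$ of $1/(2K)$ in $[0,k+1]$, take a smallest circuit that answers "low" when $H(C_x)\le B$ and "high" when $H(C_x)\ge KB+\frac12$. Let $B_*$ be the least value at which the answer is "low". Then

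$$H(C_x)<KB_*+\tfrac12\quad\text{and}\quad B_*\le H(C_x)+\tfrac1{2K},$$

so $KB_*+\frac12$ satisfies (2). The largest of these $O(k)$ circuits must therefore have size $s=k^{\omega(1)}$ along some infinite set $\mathcal I$. Fix its $B$. Both of its input classes are nonempty, so $A\le k$.

Suppose that, for every distribution on these two classes, some circuit of size $s^{1/2}$ answers correctly with probability at least $\frac12+s^{-1/8}$. By the minimax theorem, one distribution over such circuits achieves this on every input in the two classes. A majority of $O(ks^{1/4})$ samples from it is then, with positive probability, correct on all these inputs. Its size is $O(ks^{3/4})<s$, a contradiction.

Some distribution thus defeats all circuits of size $s^{1/2}$. Testing constant circuits shows that each class has mass within $s^{-1/8}$ of $\frac12$. For the two conditional distributions, the difference in (4) is consequently at most $4s^{-1/8}$. □

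A *hard source* draws positives from one of these distributions and negatives from the other. Its label is a deterministic function of $x$. By (4), every efficient filter has recall within $k^{-\omega(1)}$ of its rate along $\mathcal I$, just as random sampling does. We also record that

$$K\beta=1-\frac1{2A}\le1-\frac1{2k}.\tag{5}$$

### C. Extracting a Score from a Code

The chain rule assigns a share of the message to each payload.

**Lemma 3.** *Let $M$ be a function of independent uniform payloads $w_1,\dots,w_n$, and let $a_i\triangleq I(w_i;M\mid w_1,\dots,w_{i-1})$. Suppose $w_i$ can be guessed from $M$ with probability $\pi_i$. Then $0\le a_i\le b$, $\sum_ia_i=H(M)$, and for every set $S$ of indices,*

$$\sum_{i\in S}(b\pi_i-1)\le H(M)-H(M\mid w_S)\le\sum_{i\in S}a_i.\tag{6}$$

*Proof.* The first two claims follow from the chain rule. The middle term of (6) equals $\sum_{i\in S}I(w_i;M\mid w_{S\cap[1,i)})$. For $i\notin J$, independence gives $I(w_i;M\mid w_J)=b-H(w_i\mid M,w_J)$, which increases with $J$. Each summand therefore lies between $I(w_i;M)$ and $a_i$. Fano's inequality gives $I(w_i;M)\ge b\pi_i-1$. □

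It would be natural to transmit observation $i$ with probability $a_i/b$. However, $a_i$ is a difference of two entropies of order $nb$. For $K>1$, the error allowed by (2) can greatly exceed $a_i$ itself.

We avoid estimating individual shares. Instead, we build a score whose simulated labels pass an entropy test on the whole block. The tool is the regularity lemma of [13], with calibration added as in [14].

**Lemma 4.** *Let $\Psi$ be a family of functions $\{0,1\}^k\to[-1,1]$, each computed by a circuit of size $s$ in a common fixed-point format. Let $1/\eta$ be a positive integer. For every source there is a score $f:\{0,1\}^k\to[0,1]$, of size polynomial in $s$ and $1/\eta$, such that*

$$\big|\mathbb E[(y-f(x))\,\psi(x)]\big|\le\eta\tag{7}$$

*for all $\psi\in\Psi$ and all $\psi$ of the form $\mathbb 1[f>t]$ or $\mathbb 1[f\ge t]$.*

*Proof.* Start from $f=0$. While some $\psi$ violates (7), add $\eta\psi$ to $f$ with the sign of the violation, and clip the result to $[0,1]$. This lowers $\mathbb E(y-f)^2$ by at least $2\eta^2-\eta^2$, so there are at most $\eta^{-2}$ steps. Each step appends polynomially many gates, since a threshold test reuses the value of $f$ already computed. □

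## IV. Optimality of Selection

### A. The Exact Factor

Our first code applies Lemma 1 to each observation separately. In both algorithms below, every gate and every hash uses fresh shared random bits.

**Algorithm 1.** *Given $A$, $B$, and $p$, set $n=b=k^{10}$. Concatenate the strings $\Phi_{x_i}(w_i)$ for $i\le n$, and send their image under a random linear map with*

$$\big\lceil\big(p+(1-p)\beta+2k^{-3}\big)nb\big\rceil\tag{8}$$

*output bits.*

**Lemma 5.** *On a hard source with positives drawn from $P_{\rm hi}$, Algorithm 1 delivers every positive of the block, except with probability $(3n+2)2^{-k}$, for all large $k\in\mathcal I$.*

*Proof.* Except with probability $2^{-k}$, the block has at most $pn+\sqrt{kn}$ positives. For a positive, $\Phi_{x_i}(w_i)$ lies in the range of its gate, which has size at most $2^b$. For a negative, it lies in the set $\mathcal T$ of Lemma 1, except with probability $2^{-k}$. The concatenation thus belongs to a set known to the decoder, whose size has logarithm at most

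$$\big(p+(1-p)\beta\big)nb+b\sqrt{kn}+nk^2\sqrt b.$$

The length (8) exceeds this by at least $k$, so the decoder recovers the concatenation. It then inverts the gates of the positives by Lemma 1. A union bound completes the proof. □

**Theorem 6.** *Given a constant $K\ge1$, the following are equivalent in the model of Section II.*

1) *Entropy is $K$-approximable.*
2) *There is a constant $c$ such that, for every source and every efficient code with rate $R\le1$ and yield $Y$, some efficient filter has rate $R$ and waste at most*

$$K(R-Y)+\frac cb.\tag{9}$$

*When they hold, one can take $c=K+3$, and the filter can be a randomized threshold on an efficient score.*

*Proof.* Parts 1–5 derive statement 2 from statement 1. Part 6 proves the converse.

*1. Residual entropy test.* Given $(\mathbf x,\mathbf y,r,\mathbf w)$, let $S\triangleq\{i:y_i=1\}$. Hardwire $\mathbf x$, $r$, and $w_S$ into the encoder, obtaining a circuit in the remaining payloads. Its entropy is at most $nb$, and the average of that entropy over $w_S$ is $H(M\mid w_S)$. Here and below, entropies are taken over the payloads with $(\mathbf x,r)$ fixed.

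Apply (2) to this circuit and put $T\triangleq\min\{1,\widetilde H/(nb)\}$. Then $T$ is an efficient function of $(\mathbf x,\mathbf y,r,\mathbf w)$, and for every $(\mathbf x,\mathbf y,r)$,

$$H(M\mid w_S)\le nb\,\mathbb E_{\mathbf w}[T]\le K\,H(M\mid w_S)+1.\tag{10}$$

*2. True labels.* Let $\bar H\triangleq\mathbb E[H(M)]/(nb)$. The prefix condition gives $\bar H\le R$. For fixed $(\mathbf x,\mathbf y,r)$, the decoder's guesses are functions of $M$. The left inequality of (6), together with (10), therefore gives

$$\mathbb E[T]\le K(\bar H-Y)+\frac{K+1}b.\tag{11}$$

*3. Simulated labels.* Fix an index $i$ and all arguments of $T$ except $(x_i,y_i)$. Consider the function

$$\psi(x)\triangleq T|_{x_i=x,\,y_i=1}-T|_{x_i=x,\,y_i=0}.$$

Let $\Psi$ consist of all functions obtained in this way, and take the score $f$ from Lemma 4 with $\eta=1/(nb)$.

Using fresh randomness, draw labels $y_i'$ with $\Pr[y_i'=1\mid x_i]=f(x_i)$. Let $T'$ be the value of the test on these labels. Replace the true labels by the simulated ones, one at a time. At step $i$, all other arguments of the test are independent of $(x_i,y_i,y_i')$. Conditionally on them, the expectation changes by $\mathbb E[(f(x)-y)\psi(x)]$ for some $\psi\in\Psi$. Hence

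$$\mathbb E[T']\le\mathbb E[T]+n\eta=\mathbb E[T]+\frac1b.\tag{12}$$

*4. Bandwidth allocation.* Let $a_i=a_i(\mathbf x,r)$ be the shares from Lemma 3, and define

$$\alpha(x)\triangleq\frac1{nb}\sum_{i=1}^n\mathbb E[a_i\mid x_i=x].$$

Then $0\le\alpha\le1$ and $\mathbb E[\alpha]=\bar H$. We do not need $\alpha$ to be efficient.

Given $(\mathbf x,r)$, the shares are fixed and $y_i'$ has mean $f(x_i)$. The right inequality of (6), together with (10), gives

$$\mathbb E[T']\ge\bar H-\frac1{nb}\,\mathbb E\sum_iy_i'a_i=\bar H-\mathbb E[f\alpha].\tag{13}$$

Combining (11)–(13), and using $K\ge1$ and $\bar H\le R$, we obtain

$$\mathbb E[f\alpha]\ge R-K(R-Y)-\frac{K+2}b.\tag{14}$$

*5. Threshold rule.* Choose $t\in[0,1]$ and a mixture $g$ of $\mathbb 1[f>t]$ and $\mathbb 1[f\ge t]$ with $\mathbb E[g]=R$. Pointwise, $(g-\alpha)(f-t)\ge0$. Thus

$$\mathbb E[fg]-\mathbb E[f\alpha]\ge t(R-\bar H)\ge0.$$

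By (7), $\mathbb E[yg]\ge\mathbb E[fg]-1/b$. With (14), this proves (9) for $c=K+3$.

*6. Converse.* Suppose entropy is not $K$-approximable. Take a hard source with positives from $P_{\rm hi}$ and $q\triangleq1-p=1/(4k)$, and run Algorithm 1. For large $k\in\mathcal I$, (5) and (8) give $p\le R\le1$. By Lemma 5 and (5),

$$K(R-Y)\le Kq\beta+O(k^{-3})\le q\Big(1-\frac1{2k}\Big)+O(k^{-3}).$$

By (4), every efficient filter of rate $R$ has waste at least

$$qR-k^{-\omega(1)}\ge q\Big(1-\frac1{4k}\Big)-k^{-\omega(1)}.$$

The difference is at least $1/(16k^2)-O(k^{-3})$. Since $b=k^{10}$, inequality (9) fails for every constant $c$. □

For $K=1$, the condition is a standard one. Goldreich and Vadhan [15] proved that the following promise problem is complete for SZK: given two circuits whose output entropies differ by at least 1, decide which entropy is larger. We read both SZK and P/poly as classes of promise problems.

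**Corollary 7.** *In the model of Section II, efficient filters match the yield of every efficient code of the same rate $R\le1$, on every source and up to $O(1/b)$, if and only if $\mathrm{SZK}\subseteq\mathrm{P/poly}$.*

*Proof.* Applying (2) with $K=1$ to two independent copies of each circuit decides the complete problem.

Conversely, use circuits for that problem to compare $C_x^4$ with the uniform distribution on $j$ bits, for $j=0,\dots,4k+1$. The least $j$ declared larger satisfies $4H(C_x)-1<j<4H(C_x)+2$. Hence $(j+1)/4$ satisfies (2) with $K=1$. Theorem 6 now gives the claim. □

### B. Amplifying the Loss

If entropy is only slightly inapproximable, Algorithm 1 saves only a small fraction of the bandwidth. A natural remedy would be to strengthen the gate, but black-box amplification of relative lossiness is known to fail [16].

Instead, we reverse the roles of the two distributions and apply each gate to the payloads of *other* observations. A positive then makes room for itself by destroying part of its neighbors' data. The effect can be repeated along a tree, as in [7]. The reversal is what makes this work for independently drawn descriptors: a chain of gates is lossy as soon as one of them is.

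**Algorithm 2.** *Given $A$, $B$, and a constant depth $D$, set $n=2^D$ and $b=k^5$. Place the observations at the leaves of a complete binary tree, each leaf holding its payload. At a node whose children hold strings $u_L,u_R$ of length $\ell$:*

1) *pass $u_L$ successively through the gates of all descriptors below the right child;*
2) *pass $u_R$ successively through the gates of all descriptors below the left child;*
3) *store a random linear hash of the two results, of length $\lceil(1+\beta)\ell+3k^2\sqrt\ell\,\rceil$.*

*Send the string stored at the root.*

**Theorem 8.** *In the model of Section II, exactly one of the following holds.*

1) *Entropy is $K$-approximable for every $K>1$. For every $\varepsilon>0$, every source, and every efficient code with $R\le1$ and $b\to\infty$, some efficient filter of rate $R$ has yield at least $Y-\varepsilon$ for all large $k$.*
2) *Entropy is not $K$-approximable for some $K>1$. For every $\varepsilon>0$, there are a source with constant $p>0$ and an efficient code with $b\to\infty$ such that, along an infinite set of lengths, the code has rate at most $\varepsilon$ and recall at least $1-\varepsilon$, while every efficient filter of rate at most $\varepsilon$ has recall at most $\varepsilon+o(1)$.*

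*Proof.* In the first case, apply Theorem 6 with $K=1+\varepsilon/2$. In the second, take a hard source with positives from $P_{\rm lo}$ and run Algorithm 2.

*1. Rate.* Every string has length at least $k^5$, so each level multiplies the length by $1+\beta+o(1)$. By (5),

$$R\le\Big(\frac{1+1/K}2\Big)^D+o(1).\tag{15}$$

*2. Decoding one node.* Suppose the block has exactly one positive. Consider a node above it, say with the positive below its left child. Each gate has fresh randomness, so Lemma 1 applies conditionally on the gate's input. The following statements hold except with probability $O(2^{-k})$.

All gates applied to $u_L$ belong to negatives, whose circuits have high entropy. At each of them, the actual input is the only preimage of the output. The result of this chain therefore determines $u_L$, and it lies in a known set of size at most $2^\ell$.

The chain applied to $u_R$ contains the gate of the positive, whose input has length at most $\ell+nk$. Its output lies in a set $\mathcal T$ with $\log|\mathcal T|\le\beta\ell+2k^2\sqrt\ell$. The result of the chain lies in the image of $\mathcal T$ under the later gates, which is no larger.

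The hash is long enough to identify the pair of results among these candidates. Thus the decoder recovers $u_L$ from the node's string.

*3. Recall.* Descending from the root, the decoder recovers the payload of the unique positive. A given positive is unique in its block with probability $(1-p)^{n-1}$, so the recall is at least $1-np-o(1)$.

Choose $D$ so that the leading term of (15) is at most $\varepsilon/2$, and set $p=\varepsilon/(2n)$. The bound on filters follows from (4). □

The second case holds under a standard assumption. Peikert and Waters [6] construct, from the decisional Diffie–Hellman assumption in a group of order $Q$, two indistinguishable distributions of circuits on $m$ input bits. Circuits from the first are injective, those from the second take at most $Q$ values, and $m$ may be any polynomial in $\log Q$. If the assumption holds against polynomial-size circuits, entropy is therefore not $K$-approximable for any constant $K$. For all constants $p\in(0,1)$ and $\varepsilon>0$, Lemma 5 then gives a hard source on which a code has recall $1-o(1)$ at rate at most $p+\varepsilon$. This is nearly the rate of a sensor that knows the labels.

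### C. Unconditional Guarantees

Parts 2–5 of the proof of Theorem 6 use only an efficient test satisfying (10) for the encoder at hand. For simple encoders, such a test can be built directly.

**Proposition 9.** *In the model of Section II, fix a constant $t\ge1$ and an efficient code with $R\le1$. Suppose that, for fixed $(\mathbf x,r)$, the message has a fixed length and each of its bits depends on at most $t$ payload bits. Then some efficient filter of rate $R$ satisfies (9) with $K=t2^t$ and $c=K+3$.*

*Proof.* Each message bit is a polynomial of degree at most $t$ over $\mathbb F_2$. It can be found efficiently from its values on inputs of weight at most $t$.

Fix $w_S$ and repeat the following step $t$ times. Choose a maximal family of nonconstant message bits with disjoint sets of relevant variables, and fix those variables to their values in $\mathbf w$. Each round removes a relevant variable from every nonconstant bit, so the message is determined at the end.

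Let $N_j$ count the variables fixed in round $j$, and let $N\triangleq\sum_jN_j$. The procedure is a decision tree for $M$, so $H(M\mid w_S)\le\mathbb E[N]$. Given the earlier rounds, the bits chosen in round $j$ are independent, there are at least $N_j/t$ of them, and each has entropy at least $t2^{-t}$. Hence $\mathbb E[N_j]\le2^tH(M\mid w_S)$. The test $T\triangleq N/(nb)$ thus satisfies (10). □

For linear and piecewise affine encoders, we can also drop the separation between descriptor and payload. As in [1], the label may then depend on the whole observation.

**Theorem 10.** *Let observations $z_i$ be i.i.d., with labels given by any measurable function of $z_i$. Let the decoder be measurable and know the labels. Define $Y$ by exact recovery of $z_i$, and let $R$ be the expected number of message symbols divided by $nb$. Suppose that either*

1) *$z_i\in\mathbb F_2^b$ takes no value with probability above $2^{\kappa-b}$, and the message is $J\mathbf z$, where the matrix $J$ is any function of $k$-bit features $x_i=\chi(z_i)$ known to the decoder; or*
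2) *$z_i\in\mathbb R^b$ has a density, and the message is the real output of a ReLU network, with Jacobian $J$ at $\mathbf z$.*

*Then some filter of rate at most $R$ has yield at least $Y-(\kappa+k+2)/b$ in case 1, and at least $Y$ in case 2. It needs one evaluation of $J$ and one Gaussian elimination per observation.*

Case 2 is the analog compression setting of [17], with only the positives to be recovered.

*Proof.* *1. The filter.* Choose a basis among the columns of $J$ by a fixed rule, and let $a_i$ count the basis columns that belong to observation $i$. Given a new observation, place it at a uniformly random position $i$ of a block, draw the other observations independently, and transmit with probability $a_i/b$.

The rate is $\mathbb E[\operatorname{rank}J]/(nb)\le R$. If $\mathcal D$ is the set of positives that the code delivers, the yield is at least

$$\frac1{nb}\,\mathbb E\sum_{i\in\mathcal D}a_i=Y-\frac1{nb}\,\mathbb E\sum_{i\in\mathcal D}(b-a_i).\tag{16}$$

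By Carathéodory's theorem, a mixture of three stored choices of the position and the other observations gives the same rate and yield.

*2. Linear encoders.* Fix $(\mathbf x,\mathbf y,\mathcal D)$. The message takes $2^{\operatorname{rank}J}$ values, and it determines the guesses on $\mathcal D$. The columns outside $\mathcal D$ have rank at least $\sum_{i\notin\mathcal D}a_i$. Consequently, at most $2^{nb-\sum_{i\in\mathcal D}(b-a_i)}$ blocks are decoded correctly on $\mathcal D$.

Each block has probability at most $2^{n(\kappa-b)}$, and there are at most $2^{n(k+2)}$ triples $(\mathbf x,\mathbf y,\mathcal D)$. Hence

$$\mathbb E\Big[2^{\sum_{i\in\mathcal D}(b-a_i)}\Big]\le2^{n(\kappa+k+2)}.$$

Jensen's inequality and (16) give the claim.

*3. ReLU encoders.* Outside a null set, the input space splits into finitely many open polyhedra on which the network is affine. Fix one on which $a_i<b$. There $J$ has a kernel vector $v$ whose $i$th block is nonzero.

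Along a line parallel to $v$ within the polyhedron, the message is constant while $z_i$ varies. For each fixed label vector, the decoder therefore recovers $z_i$ at no more than one point of the line. By Fubini's theorem, this event has probability zero. Thus $a_i=b$ for all $i\in\mathcal D$ almost surely, and (16) equals $Y$. □

## V. Conclusions

For polynomial-size sensors and incompressible payloads independent of the labels, the worst-case loss of selection against one-way coding is exactly the approximation factor of entropy. Selection is optimal on all such sources precisely when $\mathrm{SZK}\subseteq\mathrm{P/poly}$, and any constant loss can be amplified into complete failure on some source. A code can beat every efficient filter only if its own residual entropy is hard to estimate. This supports threshold filtering against the conventional encoders of Section IV-C, while showing that it cannot be optimal in general under standard cryptographic assumptions.

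The results have limits. The separating sources are artificial, their hardness holds along an infinite set of lengths, and their decoders use exhaustive search. The extracted filters may be polynomially larger than the encoders they replace. It remains open to characterize the loss when the edge is also computationally bounded, or when a general digital encoder faces labels that depend on the payload.
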